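\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\onu}{\overline{\nu}}

\title{Competing with the Verification Number\\ under Off-Target Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intervention on a causal system often reaches variables other than its target. Choo, Shiragur and Uhler (2024) showed that search can then cost $\Omega(n)$ times as much as verifying the true graph on $n$ variables. They therefore compared search with the hardest graph in the Markov equivalence class, and obtained an $\cO(\log^4 n)$ ratio when the off-target distributions are known. We show that one can compete with the true graph after all, unless some induced star is expensive to cut. Suppose that there are polynomially many unit-cost actions, and that each variable has an action which cuts each of its edges with constant probability. Then, under otherwise arbitrary off-target effects, the optimal competitive ratio is $\Theta(\log^2 n/\log\log n)$. If the distributions are unknown, and we only have a list of $\Delta$ actions that might cut each edge, the optimal ratio is $\Theta(\log n+\Delta)$. The algorithms are efficient and the lower bounds are information-theoretic. The main tool is a procedure that samples a covered edge of an unknown causal graph with $\cO(\log n)$ unreliable experiments.
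\end{abstract}

\section{Introduction}

Observational data generally determine a causal directed acyclic graph (DAG) $G^*$ only up to its Markov equivalence class $[G^*]$. The remaining edges have to be oriented by experiments. The usual yardstick for this task is the \emph{verification number}, the cost paid by an experimenter who has guessed $G^*$ and only needs to confirm it \cite{SMG20,CSB22}. With exact single-vertex interventions, adaptive search costs $\cO(\log n)$ times the verification number, and this is optimal \cite{CSB22}.

Real interventions, such as gene knockouts, are less precise. Choo, Shiragur and Uhler \cite{CSU24} introduced a model in which each action intervenes on a random set of vertices. They proved that verification in this model is stochastic set cover, and identified two obstacles to search.

The first is that on a star whose center cannot be intervened on, search costs $\Omega(n)$ times the verification cost $\onu(G^*)$. Following \cite{CS23b}, they replaced this benchmark by $\onu^{\max}(G^*)=\max_{G\in[G^*]}\onu(G)$, and gave an algorithm of cost $\cO(\log^4 n)\cdot\onu^{\max}(G^*)$. The second is that an algorithm which does not know the off-target distributions may have to try every action. They therefore assumed that cutting probabilities are known, and asked whether this can be weakened.

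The change of benchmark can lose a factor of order $n$. Take $n/3$ disjoint paths on three vertices. Allow every single-vertex intervention, and one more action that hits the left end of every path. If all paths are directed from left to right, then $\onu(G^*)=1$, while $\onu^{\max}(G^*)\ge n/3$. Off-target effects can thus make a graph very cheap to verify. The question is whether an algorithm that does not know the graph can share in these savings. We answer it, with known and with unknown distributions.

\subsection{The off-target model and two parameters}

We use the model of \cite{CSU24}. The algorithm is given the essential graph $\cE(G^*)$ and actions $A_1,\dots,A_k$ with weights $w_i>0$, scaled so that $\min_i w_i=1$. Performing $A_i$ costs $w_i$ and intervenes on a set $S$ drawn afresh from a distribution $\cD_i$. The set $S$ \emph{cuts} an edge if it contains exactly one endpoint. The algorithm sees $S$ and the orientations of the edges that it cuts, and must continue until $G^*$ is determined. We write $c_i(e)$ for the probability that $A_i$ cuts $e$.

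For a set of edges $T$, let
\[
\LP(T)=\min\Big\{\sum_i w_ix_i \;:\; x\ge0,\ \sum_i c_i(e)x_i\ge1\ \text{ for all } e\in T\Big\}.
\]
An \emph{induced star} is a nonempty set of undirected edges of $\cE(G^*)$ that join one vertex, its center, to pairwise nonadjacent vertices. Our bounds depend on two parameters.
\begin{enumerate}
\item The \emph{star cost} $\lambda$ is the maximum of $\LP(T)$ over induced stars $T$. We assume that it is finite.
\item The \emph{frequency} $\Delta\le k$ is the maximum, over undirected edges $e$ of $\cE(G^*)$, of the number of actions with $c_i(e)>0$.
\end{enumerate}

Call the actions \emph{$\lambda$-reliable} if each vertex $v$ has a designated action $A_i$ with $c_i(e)/w_i\ge1/\lambda$ for every undirected edge $e$ at $v$. The star cost is then at most $\lambda$. Reliability places no restriction on what else an action hits, or on correlations among the hits. For example, the fat-hand actions of \cite{CSU24}, which hit their target and each of its neighbors with probability $p$, are $1/(1-p)$-reliable. The hard instance of \cite{CSU24} has star cost $n-1$.

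\subsection{Contributions}

\begin{enumerate}
\item We give a search algorithm that competes with $\onu(G^*)$ itself. For polynomially many actions its ratio is $\cO(\lambda\log^2n/\log\log n)$. Up to logarithmic factors, an expensive star is therefore the only obstacle to competitive search. For constant $\lambda$, this improves both the ratio and the benchmark of \cite{CSU24}.
\item We prove that $\log^2n/\log\log n$ is the right order for constant $\lambda$. The lower bound holds even with one deterministic action per vertex, which always hits its target.
\item We show that for $\lambda$-reliable actions no probabilities need to be known. Given a list of $\Delta$ candidate actions for each edge, the optimal ratio is $\Theta(\lambda\log n+\Delta)$.
\end{enumerate}

\textbf{Outline of paper.}
Section~\ref{sec:prelims} gives background and related work, and Section~\ref{sec:results} states the results. Section~\ref{sec:sampling} shows how to sample covered edges of an unknown DAG. Section~\ref{sec:search} proves the lower bound and the two search guarantees, and Section~\ref{sec:conclusion} lists open directions. The proofs of some lemmas are in Appendix~\ref{sec:proofs}.

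\section{Preliminaries and related work}
\label{sec:prelims}

We write $\log$ for the logarithm to base two, and identify a vertex set with the subgraph that it induces. Every vertex counts as its own ancestor and its own descendant. A DAG is \emph{moral} if the parents of each vertex form a clique. Induced subgraphs of moral DAGs are moral, and their skeletons are chordal. An edge $a\to b$ is \emph{covered} if $\Pa(b)=\Pa(a)\cup\{a\}$, and $C(G)$ is the set of covered edges of $G$.

For a family $\cI$ of interventions, the essential graph $\cE_\cI(G)$ orients an edge when it has the same direction in all DAGs of $[G]$ that agree with $G$ on the cut edges. Its \emph{chain components} are the connected components of its undirected part. The verification cost $\onu(G)$ is the least expected cost of a policy that cuts all of $C(G)$. We use four known results.

\begin{theorem}[\cite{Meek95,AMP97,HB12}]
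\label{thm:essential}
$\cE_\cI(G)$ is computable in polynomial time from $\cE(G)$ and the orientations of the cut edges. The endpoints of an oriented edge lie in different chain components. Each chain component induces a connected moral DAG in $G$, and all its vertices have the same parents outside it.
\end{theorem}

\begin{theorem}[\cite{CSB22}]
\label{thm:covered}
$\cE_\cI(G)=G$ if and only if every covered edge of $G$ is cut by a member of $\cI$.
\end{theorem}

\begin{theorem}[\cite{GV06,CSU24}]
\label{thm:lp}
$\LP(C(G))\le\onu(G)$.
\end{theorem}

\begin{theorem}[\cite{GRE84}]
\label{thm:separator}
In a chordal graph on $N$ vertices, one can find in polynomial time a clique whose removal leaves components of at most $N/2$ vertices each.
\end{theorem}

We assume that $\cE(G^*)$ has an undirected edge, since otherwise there is nothing to do. Then $\lambda\ge1$ and $\rho:=\LP(C(G^*))\ge1$.

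To \emph{attempt} $A_i$ is to perform it with probability $1/w_i$, and otherwise do nothing. An attempt has expected cost one and cuts $e$ with probability $\gamma_i(e)=c_i(e)/w_i$. Rescaling the variables gives
\begin{equation}
\label{eq:lp}
\LP(T)=\min\Big\{\sum_i x_i \;:\; x\ge0,\ \sum_i \gamma_i(e)x_i\ge1\ \text{ for all } e\in T\Big\}.
\end{equation}
Our algorithms only make attempts, so we bound their cost by counting attempts.

\textbf{Causal search.}
Guarantees against the verification number of the true DAG are known for exact unit-cost interventions of bounded size \cite{SMG20,CSB22}. For vertex costs \cite{CS23b} and for off-target actions \cite{CSU24}, the polylogarithmic guarantees are against $\onu^{\max}$. The closest precursor of our sampler is the Meek separator method of Shiragur, Zhang and Uhler \cite{SZU23}. It intervenes on random vertices of a clique separator, and finds a source with $\cO(\log n\log\omega)$ exact interventions, where $\omega$ is the clique number. We also use random vertices of a separator. We need to locate other vertices as well as sources, with unreliable cuts, and without the factor $\log\omega$. Other recent work concerns mixtures of unobserved interventions \cite{KSU24} and finite samples from exact interventions \cite{EWKG24,XZ26}.

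\textbf{Online covering.}
Our outer loop follows the \textsc{LearnOrCover} method of Gupta, Kehne and Levin \cite{GKL21} for set cover in random order. Adding a term of order $1/\Delta$ to a multiplicative update, so as to depend on the frequency, is an idea from online covering \cite{BN09,GN14}. In those problems the elements arrive for free. Here each element has to be found by experiments. The form of our optimal ratio resembles the deterministic lower bound for online set cover in \cite{AAABN09}.

\section{Results}
\label{sec:results}

\textbf{Search with known cutting probabilities.}

\begin{theorem}
\label{thm:upper}
There is a randomized algorithm which, given $\cE(G^*)$, the weights and the cutting probabilities, recovers $G^*$ with probability one at expected cost
\[
\cO\left(\lambda\log n\cdot\Big(1+\frac{\log\Delta}{\log(2+\lambda\log\Delta)}\Big)\right)\cdot\onu(G^*).
\]
It is told neither $\lambda$ nor $\onu(G^*)$. Its expected running time is polynomial in the input size and in this bound.
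\end{theorem}

Exact unit-cost single-vertex interventions have $\lambda=1$ and $\Delta=2$, which gives back the $\cO(\log n)$ ratio of \cite{CSB22}, in expectation. When $\lambda$ is large, Theorem~\ref{thm:upper} and the bound of \cite{CSU24} are incomparable.

\begin{theorem}
\label{thm:lower}
Let $n$ be sufficiently large, $1\le\lambda\le n^{1/10}$ and $3\le\Delta\le 2^{n^{1/10}}$. There is an essential graph on $n$ vertices, with $\lambda$-reliable unit-cost actions of frequency at most $\Delta$, such that the following holds. For every randomized algorithm, some $G^*$ in the class has $\onu(G^*)=1$ and makes the algorithm pay in expectation
\[
\Omega\left(\lambda\log n\cdot\Big(1+\frac{\log\Delta}{\log(\lambda\log n\log\Delta)}\Big)\right).
\]
\end{theorem}

In this range the two bounds agree up to a constant factor when $\Delta$ is bounded, and when $\lambda\log\Delta\ge(\log n)^{\Omega(1)}$. In the remaining cases they differ by a factor $\cO(\log\log n)$.

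\begin{corollary}
\label{cor:tight}
For polynomially many $\cO(1)$-reliable actions, the optimal competitive ratio against $\onu(G^*)$ is $\Theta(\log^2n/\log\log n)$. The lower bound holds with exactly one unit-cost action per vertex, which always intervenes on the same known set containing that vertex.
\end{corollary}

\textbf{Search with unknown distributions.}
It is often easier to predict where an action might act than how likely it is to do so. Suppose that for each undirected edge $e$ we have a list $\cL(e)$ that contains every action with $c_i(e)>0$, and possibly others.

\begin{theorem}
\label{thm:unknown}
Suppose that the actions are $\lambda$-reliable and the lists have length at most $\Delta$. There is a randomized algorithm which, given only $\cE(G^*)$, the weights, the lists and the designated actions, recovers $G^*$ with probability one at expected cost
\[
\big(\cO(\lambda\log n)+\Delta\big)\cdot\onu(G^*).
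\]
It uses polynomial time per attempt. For $\lambda\le n^{1/10}$ and $3\le\Delta\le n/2$, this ratio is optimal up to a constant factor.
\end{theorem}

The idea behind both algorithms is to view search as stochastic set cover on the hidden universe $C(G^*)$. We show that a suitably distributed element of this universe can be found at cost $\cO(\lambda\log n)$. A few such elements per unit of verification cost are enough to learn which actions cut the rest.

\section{Sampling covered edges}
\label{sec:sampling}

An \emph{$\alpha$-probe} is a procedure that takes an induced star and cuts each of its edges with probability at least $\alpha$, whatever has happened before. The cuts of different edges may be arbitrarily correlated. The goal of this section is the following theorem.

\begin{theorem}
\label{thm:sampler}
At each moment of a search one can assign integer weights $W(e)\ge0$ to the covered edges of $G^*$, with total $\Phi$, so that the following hold.
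\begin{enumerate}
\item $\Phi\le n^2$, and $\Phi=0$ if and only if the graph is fully oriented.
\item No weight ever increases, and $W(e)=0$ once $e$ has been cut.
\item If $\Phi>0$, the procedure \textsc{Sample} returns $e$ with probability $W(e)/\Phi$, where the weights are those at the time of the call. It makes $\cO(\alpha^{-1}\log n)$ calls to an $\alpha$-probe in expectation, and uses polynomial time per call.
\end{enumerate}
\end{theorem}

\subsection{Naming covered edges without knowing them}

In a connected moral DAG $D$, let $d(v)$ be the in-degree of $v$ and let $F(v)=\Pa(v)\cup\{v\}$. If $v$ has parents, they form a clique, and we write $p(v)$ for the last of them. A \emph{cell} of $D$ is a connected vertex set $X$ whose vertices all have the same set $\Pa(X)$ of parents outside $X$. By Theorem~\ref{thm:essential}, chain components are cells. The next lemma collects elementary facts. The tree formed by the edges $p(v)\to v$ is the Hasse diagram used in \cite{CS23a}.

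\begin{lemma}
\label{lem:tree}
Let $D$ be a connected moral DAG.
\begin{enumerate}
\item[(a)] Every induced path is directed away from one of its vertices, and $D$ has a unique source.
\item[(b)] The ancestors of $v$ are $v,p(v),p(p(v)),\dots$. Moreover $\Pa(v)\subseteq F(p(v))$, so $d(v)\le d(p(v))+1$. The covered edges are the edges $p(v)\to v$ for which equality holds.
\item[(c)] If $X$ is a cell and $v\in X$ is not its source, then $p(v)\in X$. A vertex that has both an ancestor and a descendant in $X$ belongs to $X$.
\item[(d)] The maximal cliques are the sets $F(v)$ such that no covered edge leaves $v$.
\end{enumerate}
\end{lemma}

\begin{definition}[Slots]
A \emph{slot} is a pair $(K,s)$, where $K$ is a maximal clique of a current chain component $H$ and $1\le s\le|K|-1$. Its edge $e(K,s)$ is defined in the DAG $G^*[H]$, as follows. Start at the last vertex $v$ of $K$, which has $d(v)=|K|-1\ge s$. Walk along $v,p(v),p(p(v)),\dots$ to the first vertex $a$ with $d(a)<s$. Let $b$ be the vertex visited just before $a$, and set $e(K,s)=(a\to b)$.
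\end{definition}

By Lemma~\ref{lem:tree}(b), $d(a)=s-1$ and $d(b)=s$. So $e(K,s)$ is covered in $G^*[H]$, and by Theorem~\ref{thm:essential} also in $G^*$. Let $W(e)$ be the number of slots whose edge is $e$. The algorithm does not know these weights, but it can list the slots and choose one uniformly.

There are at most $n$ maximal cliques, so there are at most $n^2$ slots. There are none exactly when every chain component is a single vertex. A cut edge is oriented, so it has weight zero. The first two parts of Theorem~\ref{thm:sampler} now follow from the next lemma.

\begin{lemma}
\label{lem:monotone}
Further interventions never increase $W(e)$.
\end{lemma}

\subsection{Selection in a chordal graph}

Call a graph \emph{$s$-robust} if it has at least $s$ vertices and stays connected whenever fewer than $s$ vertices are deleted. A clique on $s$ vertices qualifies, and $1$-robust means connected. In such a graph the first $s$ vertices do not depend on the choice of topological order.

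\begin{lemma}
\label{lem:robust}
Let $D$ be an $s$-robust moral DAG with topological order $q_1,q_2,\dots$, and let $P=\{q_1,\dots,q_s\}$. Then $d(q_i)=i-1$ for $i\le s$. Every vertex outside $P$ has in-degree at least $s$ and is a descendant of $q_s$. If $X$ is a cell containing $q_s$, then for some $j<s$ we have $\Pa(X)=\{q_1,\dots,q_j\}=P\setminus X$, and $X$ is $(s-j)$-robust.
\end{lemma}

We want to find $q_s$ in an $s$-robust set $U$. A probe need not shrink the set of candidates by much, and it need not reduce $s$ by much. We will arrange that it does one or the other, so that the product $s|U|$ falls geometrically. Call a vertex \emph{central} if, in the DAG on $U$, it has at least $s/32$ ancestors and at least $|U|/32$ descendants. Algorithm~\ref{alg:pivot} finds central vertices without making any intervention.

\begin{algorithm}[htb]
\caption{\textsc{Pivot}$(U)$, for a connected chordal graph $U$ with $N\ge2$ vertices.}
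\label{alg:pivot}
\begin{algorithmic}[1]
\State Extend the clique of Theorem~\ref{thm:separator} to a maximal clique $K$, and set $Z\gets K$.
\If{$|K|<N/8$}
\State Draw $z,z'\in U$ independently and uniformly.
\If{$z$ and $z'$ lie in different components of $U-K$}
\State $Z\gets$ an inclusion-minimal subset of $K$ that separates $z$ from $z'$.
\EndIf
\EndIf
\State \Return $Z$ if $|Z|=1$, and otherwise a uniformly random pair of distinct vertices of $Z$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:pivot}
Let $U$ be an $s$-robust moral DAG with at least two vertices. With probability at least $1/128$, every vertex returned by \textsc{Pivot}$(U)$ is central. A single vertex can be returned only if $s=1$.
\end{lemma}

\begin{algorithm}[htb]
\caption{\textsc{Select}$(U,s)$, for an $s$-robust subset $U$ of a chain component of $\cE(G^*)$.}
\label{alg:select}
\begin{algorithmic}[1]
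\State $P_0\gets\emptyset$.
\While{$|U|>1$}
\State $Y\gets\textsc{Pivot}(U)$.
\If{$|Y|=2$}
\State Let $T$ consist of the edge between the two vertices of $Y$.
\Else
\State Write $Y=\{u\}$, and let $U_1,U_2,\dots$ be the components of $U-u$.
\State Let $y_j$ be a vertex of \textsc{Pivot}$(U_j)$, or the only vertex of $U_j$ if $|U_j|=1$.
\State Let $ub_j$ be the first edge of a shortest path in $U$ from $u$ to $y_j$, and set $T\gets\{ub_1,ub_2,\dots\}$.
\EndIf
\State Probe $T$. Compute the essential graph of $G^*[U]$ under the interventions just made.
\State Among its chain components with $|\Pa(X)|<s$, let $X$ maximize $|\Pa(X)|$.
\State $P_0\gets P_0\cup\Pa(X)$;\quad $s\gets s-|\Pa(X)|$;\quad $U\gets X$.
\EndWhile
\State \Return the only vertex $a$ of $U$, and the set $P_0\cup\{a\}$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:select}, parents are taken in the current graph $G^*[U]$. The set $T$ is an induced star, because the vertices $b_j$ lie in different components of $U-u$.

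\begin{lemma}
\label{lem:select}
\textsc{Select}$(U,s)$ returns the vertex $q_s$ and the set $P$ of $G^*[U]$. It makes $\cO(\alpha^{-1}\log n)$ probes in expectation.
\end{lemma}

\begin{proof}
\emph{Correctness.} The source of a chain component $X$ has in-degree $|\Pa(X)|$. By Lemma~\ref{lem:robust}, the components with $|\Pa(X)|<s$ are those whose source is in $P$. They divide $P$ into intervals, and the chosen one contains $q_s$. By the same lemma, the new set is robust for the new value of $s$, its target vertex is unchanged, and the vertices removed from $P$ are those added to $P_0$.

\emph{Progress.} Let $N=|U|$ and $\Psi=sN$. Neither $s$ nor $N$ ever increases. Suppose that a vertex $z$ is not in $X$. If $z=q_i\in P$, then $s$ falls by at least $i$, the number of ancestors of $z$. Otherwise $z$ is a descendant of $q_s\in X$, so no descendant of $z$ is in $X$ by Lemma~\ref{lem:tree}(c). Thus $\Psi$ falls by at least $\Psi/32$ whenever a central vertex is left out of $X$.

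Condition on a set $Y$ of central vertices. If $|Y|=2$, its edge is cut with probability at least $\alpha$. Its endpoints then lie in different chain components, and one of them is left out. The expected decrease is at least $\alpha\Psi/32$.

If $Y=\{u\}$, then $s=1$ and $X$ contains the source. So $X$ is closed under taking ancestors, and the head of every cut edge is left out together with its descendants. Condition also on the $y_j$, and let $n_j$ be the number of descendants of $y_j$ in $G^*[U_j]$. There are two cases.
\begin{itemize}
\item If $b_j\to u$ for some $j$, cutting this edge removes at least $N/32$ vertices.
\item Otherwise each chosen shortest path is directed from $u$ to $y_j$, by Lemma~\ref{lem:tree}(a). Cutting $ub_j$ then removes at least $n_j$ vertices of $U_j$.
\end{itemize}
In both cases at least $(\alpha/32)\sum_jn_j$ vertices are removed in expectation. Lemma~\ref{lem:pivot} gives $\E n_j\ge|U_j|/4096$, and $\sum_j|U_j|\ge N/2$. Averaging over the $y_j$, the expected decrease is at least $2^{-18}\alpha\Psi$.

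By Lemma~\ref{lem:pivot}, each iteration therefore multiplies $\Psi$ by at most $1-2^{-25}\alpha$ in conditional expectation. The loop is still running after $t$ iterations with probability at most $\min\{1,\,n^2(1-2^{-25}\alpha)^t\}$. Summing over $t$ proves the claim.
\end{proof}

\subsection{The sampler}

\begin{algorithm}[htb]
\caption{\textsc{Sample}.}
\begin{algorithmic}[1]
\State Choose a slot $(K,s)$ uniformly at random. Let $H$ be its chain component at this moment.
\State Join two maximal cliques of $H$ if they share at least $s$ vertices. Let $Q$ be the union of the cliques reachable from $K$.
\State $(a,P)\gets\textsc{Select}(Q,s)$.
\State Let $Q'$ be the component of $H-P$ containing $K\setminus P$. Let $b$ be the vertex returned by \textsc{Select}$(Q',1)$.
\State \Return $a\to b$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
By Lemma~\ref{lem:select}, it remains to show that the returned edge is $e(K,s)$. Write $e(K,s)=(a^*\to b^*)$, let $v$ be the last vertex of $K$, and work in $G^*[H]$.

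The union of two $s$-robust graphs with at least $s$ common vertices is $s$-robust, so $Q$ is $s$-robust. For each vertex $z$ that precedes $b^*$ on the walk from $v$, the cliques $F(z)$ and $F(p(z))$ share the set $\Pa(z)$, which has at least $s$ vertices. Extending these cliques to maximal ones shows that $F(b^*)\subseteq Q$.

In particular $F(a^*)\subseteq Q$, so $a^*$ has in-degree $s-1$ in $G^*[Q]$. Lemmas~\ref{lem:robust} and~\ref{lem:select} give $a=a^*$ and $P=F(a^*)=\Pa(b^*)$. The walk from $v$ to $b^*$ avoids $P$, so $b^*\in Q'$. Since $b^*$ has no parent in $Q'$, it is the unique source of $Q'$, and $b=b^*$.
\end{proof}

\section{Search}
\label{sec:search}

\subsection{Why is one logarithm not enough?}

The hard instance consists of several trees, each rooted at a hidden leaf. One action verifies all of them at once. Identifying that action, however, takes a separate binary search in each tree.

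\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
h=\lfloor\tfrac12\log n\rfloor,\qquad t=\lfloor h/2\rfloor,\qquad q=\lceil\lambda h(1+\log\Delta)\rceil,\qquad m=1+\lfloor\log_q(\Delta-2)\rfloor .
\]
Take $m$ complete binary trees of depth $h$, and call their vertices \emph{inner}. To each of the $2^h$ bottom vertices of each tree, attach $q$ leaves with colors $1,\dots,q$. This uses at most $m2^h(q+2)=\cO(n^{4/5}\log n)$ vertices. Add isolated vertices to reach $n$.

Each vertex has an action that intervenes on it alone with probability $1/\lambda$, and otherwise on nothing. For each $\sigma\in[q]^m$, a further action intervenes on all leaves of color $\sigma_j$ in tree $j$, for every $j$ at once. The actions are $\lambda$-reliable, and the frequency is $2+q^{m-1}\le\Delta$.

Orient each tree away from a uniformly random leaf, independently. The essential graph is the undirected forest. Tree $j$ has one covered edge $e_j$, which joins its root to a bottom vertex $v_j$. The action whose colors match the roots cuts every $e_j$, so $\onu(G^*)=1$.

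Consider the first $\tau=\lfloor\lambda mt/4\rfloor$ actions of any algorithm. In expectation, at most $\tau/\lambda$ of them actually intervene on an inner vertex. Fix a tree $j$ that receives at most $t/4$ such interventions in expectation. If $e_j$ is cut within these $\tau$ actions, one of the following events occurs.
\begin{enumerate}
\item \emph{Tree $j$ receives more than $t$ inner interventions.} By Markov's inequality this has probability at most $1/4$.

\item \emph{The first cut of $e_j$ comes from an intervention on the root.} Fix $v_j$, the other roots, and all coins of the algorithm and the actions. Until $e_j$ is cut, the run agrees with the run in which tree $j$ is rooted at $v_j$. That run does not depend on the color of the root, and each action touches at most one leaf of $v_j$. So this event has probability at most $\tau/q\le1/8$.

\item \emph{The first cut of $e_j$ comes from one of the first $t$ inner interventions in tree $j$.} That intervention is on $v_j$. Fix the color of the root, the other roots, and all coins. Until $e_j$ is cut, every observed leaf edge of tree $j$ points to its leaf. An inner intervention reveals only which of at most three inner neighbors is the parent. These interventions are therefore chosen by a ternary decision tree, whose first $t$ levels have fewer than $3^t$ nodes. So this event has probability at most $3^t/2^h$, which is at most $1/8$ for large $n$.
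\end{enumerate}
By Theorem~\ref{thm:covered}, the algorithm needs more than $\tau$ actions with probability at least $1/2$. For some choice of roots its expected cost is thus at least $\tau/2=\Omega(\lambda m\log n)$. Finally, $m=\Omega(1+\log\Delta/\log q)$ and $\log q=\cO(\log(\lambda\log n\log\Delta))$.
\end{proof}

\subsection{A search algorithm that competes with \texorpdfstring{$\onu(G^*)$}{the verification cost}}

Assume for now that $\lambda$ is known. To probe a star $T$, solve \eqref{eq:lp} and round the solution $x$ as in \cite{GV06,CSU24}, but without their logarithmic factor. That is, attempt $A_i$ exactly $\lfloor x_i\rfloor$ times, and once more with probability $x_i-\lfloor x_i\rfloor$. An edge $e\in T$ is missed with probability at most $\exp(-\sum_i\gamma_i(e)x_i)<1/2$. This is a $1/2$-probe of expected cost at most $\lambda$, so \textsc{Sample} costs $\cO(\lambda\log n)$ in expectation.

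Algorithm~\ref{alg:search} keeps a guess $\beta$ for $\rho$ and a fractional guess $x$ for the verifying actions. Set
\[
r=\lceil\lambda\log n\rceil,\qquad \eta=\big\lceil64\sqrt{\lambda\log(2\Delta)}\,\big\rceil,\qquad \ell=\frac{3(1+\ln(\eta\Delta))}{\ln\eta}.
\]
Call an edge $e$ \emph{light} if $\sum_i\gamma_i(e)x_i<1/\eta$, and \emph{heavy} otherwise. Since a sample already costs about $r$, we can afford $r$ attempts drawn from $x$ between samples. This is what permits the low threshold $1/\eta$, and hence large updates.

\begin{algorithm}[htb]
\caption{\textsc{CoverAndSample}.}
\label{alg:search}
\begin{algorithmic}[1]
\For{$\beta=2,4,8,\dots$} \Comment{a phase}
\State $x\gets0$.
\While{at most $\beta\ell$ updates have been made in this phase} \Comment{a round}
\State Do $r$ times independently: attempt one action, choosing $A_i$ with probability $x_i/\beta$ and no action with the remaining probability. \label{line:cover}
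\State If the graph is fully oriented, stop. Otherwise $e\gets\textsc{Sample}$.
\If{$e$ is light} \Comment{an update}
\State $x_i\gets\big(1-\frac1\beta\big)x_i+\frac\eta2\gamma_i(e)x_i+\frac{1}{2\Delta}\mathbf 1[\gamma_i(e)>0]$ for all $i$.
\EndIf
\State If the graph is fully oriented, stop.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

Each of the last two terms of the update sums to at most $1/2$ over $i$. Hence $\sum_ix_i\le\beta$ throughout, and Line~\ref{line:cover} is well defined.

\begin{lemma}
\label{lem:learn}
A phase with $\beta\ge\rho$ makes at most $\beta\ell$ updates.
\end{lemma}

\begin{proof}
Let $x^*$ be optimal in \eqref{eq:lp} for $T=C(G^*)$. All sums below range over the $i$ with $x_i^*>0$. Define
\[
y_i=x_i+\frac{x_i^*}{\eta\Delta},\qquad
\Gamma=\sum_ix_i^*\ln\frac{\eta\Delta\,y_i}{x_i^*}=\sum_ix_i^*\ln\Big(1+\frac{\eta\Delta\,x_i}{x_i^*}\Big).
\]
Initially $\Gamma=0$. Since $\ln(1+\eta\Delta z)\le\ln(\eta\Delta)+z$ for $z\ge0$, we always have $\Gamma\le\beta(1+\ln(\eta\Delta))$.

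Consider an update with edge $e$, and let $\mu_i=\min\{\gamma_i(e),1/x_i^*\}\in[0,1]$. Since $e\in C(G^*)$,
\[
\sum_ix_i^*\mu_i=\sum_i\min\{\gamma_i(e)x_i^*,1\}\ge1 .
\]
The last two terms of the update add at least $\frac\eta2\mu_ix_i+\frac{\mu_ix_i^*}{2\Delta}=\frac\eta2\mu_iy_i$ to $x_i$. So $y_i$ is multiplied by at least
\[
1-\frac1\beta+\frac{\eta\mu_i}2\;\ge\;\Big(1-\frac1\beta\Big)\Big(1+\frac{\eta\mu_i}2\Big)\;\ge\;\exp(-2/\beta)\Big(1+\frac\eta2\Big)^{\mu_i}.
\]
As $\sum_ix_i^*\le\beta$, the potential $\Gamma$ increases by at least $\ln(1+\eta/2)-2$. This is at least $\frac13\ln\eta$ because $\eta\ge64$. Comparing with the upper bound on $\Gamma$ proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:cover}
Given any history before it, a phase with guess $\beta$ has expected cost $\cO(\beta\ell\lambda\log n)$.
\end{lemma}

\begin{proof}
Let $\kappa=r/(\eta\beta)$. Define $\Lambda(\Phi)=\ln\Phi+\kappa+1$ for $\Phi\ge1$, and $\Lambda(0)=0$. By Theorem~\ref{thm:sampler}, $\Lambda(\Phi)$ never increases and is at most $2\ln n+\kappa+1$.

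Condition on the history before a round. Split $\Phi=\Phi_++\Phi_-$ into the weights of heavy and of light edges. Use primes for the values after Line~\ref{line:cover}, and let $\delta=\Lambda(\Phi)-\Lambda(\Phi')$. A heavy edge escapes being cut in that line with probability at most $(1-1/(\eta\beta))^r\le\exp(-\kappa)$. By the second part of Theorem~\ref{thm:sampler},
\begin{equation}
\label{eq:decay}
\E\Phi_+'\le\exp(-\kappa)\,\Phi_+\qquad\text{and}\qquad\Phi'_-\le\Phi_- .
\end{equation}
Let $f=\Phi'_+/\Phi'$, with $f=1$ if $\Phi'=0$. The round makes an update with probability $1-\E f$. We claim that if $\E f\ge1/2$, then $\E\delta\ge\kappa/5$.

Suppose first that $\kappa\le2$. We have $\delta\ge1-\Phi'/\Phi$ and $\Phi'_-/\Phi\le1-f$. By \eqref{eq:decay},
\[
\E\delta\ge\frac{(1-\exp(-\kappa))\Phi_++\Phi_--\E\Phi'_-}{\Phi}
\ge(1-\exp(-\kappa))\Big(1-\frac{\E\Phi'_-}{\Phi}\Big)
\ge\frac{1-\exp(-\kappa)}2\ge\frac\kappa5 .
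\]
Now suppose that $\kappa>2$. The inequality $-\ln z\ge\kappa+1-z\exp(\kappa)$, applied to $z=\Phi'/\Phi$, gives
\[
\delta\ge f\delta\ge f(\kappa+1)-\exp(\kappa)\,\Phi'_+/\Phi .
\]
This also holds when $\Phi'=0$. By \eqref{eq:decay}, $\E\delta\ge(\kappa-1)/2\ge\kappa/5$, which proves the claim.

So each round either makes an update with probability at least $1/2$, or lowers $\Lambda$ by at least $\kappa/5$ in expectation. The expected number of rounds is therefore at most
\[
2(\beta\ell+1)+\frac{5(2\ln n+\kappa+1)}{\kappa}=\cO\Big(\beta\ell+\frac{\eta\beta\log n}{r}\Big).
\]
A round costs $\cO(r)$ in conditional expectation, so the phase costs $\cO(\beta(\lambda\ell+\eta)\log n)$. Finally $\lambda\ell\ge3\lambda\ln(2\Delta)/\ln\eta=\Omega(\eta^2/\ln\eta)$, so $\eta=\cO(\lambda\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:learn}, the algorithm never passes the first phase with $\beta\ge\rho$, and that phase has $\beta\le2\rho$. By Lemma~\ref{lem:cover}, it stops with probability one, at expected cost $\cO(\rho\ell\lambda\log n)$. We have $\rho\le\onu(G^*)$ by Theorem~\ref{thm:lp}, and $\ell=\cO(1+\log\Delta/\log(2+\lambda\log\Delta))$. Every step counted in the analysis takes polynomial time.

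If $\lambda$ is unknown, run the algorithm with the guesses $\lambda'=1,2,4,\dots$. Abandon a run just before it would probe a star with $\LP(T)>\lambda'$. Such a run is a prefix of an imagined run in which these stars are probed for free, by an intervention on the center. The analysis above applies to the imagined run with $\lambda'$ in place of $\lambda$. The resulting bounds grow geometrically as $\lambda'$ doubles, and the last guess is less than $2\lambda$. Their sum therefore has the stated order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bound is Theorem~\ref{thm:upper} with $\Delta\le k$. For the lower bound, take the instance of Theorem~\ref{thm:lower} with $\lambda=1$ and $\Delta=\lceil\sqrt n\rceil$. It has $q^m\le q\Delta=o(n)$ color actions and $n-o(n)$ isolated vertices. Merge each color action with the action of a different isolated vertex. This changes no cuts and leaves one action per vertex.
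\end{proof}

\subsection{Unknown off-target distributions}

Here we probe a star by a single attempt of the action designated for its center. This is a $1/\lambda$-probe, and it requires no probabilities. The algorithm repeats the following round until the graph is fully oriented:
\begin{quote}
Let $e\gets\textsc{Sample}$, and attempt each action in $\cL(e)$ once.
\end{quote}
This is a stochastic version of the classical rule of buying every set that contains an uncovered element; see \cite{BE81} for its weighted form.

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
\emph{Upper bound.} For each $i$, draw in advance an infinite sequence of independent sets from $\cD_i$. The $j$th performance of $A_i$ uses the $j$th set. Fix a verification policy for $G^*$ of finite expected cost, and run it separately on the same sequences, with its own coins. Say that it performs $A_i$ exactly $M_i$ times. Let $N_i$ be the number of times our algorithm has performed $A_i$ so far, and put
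\[
\Xi=\sum_iw_i\min\{N_i,M_i\}.
\]

Condition on the sequences and on the $M_i$. The edge $e$ of a round is covered, and it was uncut when the round began. The policy cuts it, so at that time some $i$ with $c_i(e)>0$ had $N_i<M_i$, almost surely. This action is in $\cL(e)$. If \textsc{Sample} performs $A_i$ during the round, then $\Xi$ increases by at least $w_i\ge1$. If it does not, the subsequent attempt of $A_i$ increases $\Xi$ by $w_i$ with probability $1/w_i$.

Each round thus increases $\Xi$ by at least one in conditional expectation, and $\Xi\le\sum_iw_iM_i$. Removing the conditioning and optimizing over policies, the expected number of rounds is at most $\onu(G^*)$. Given the algorithm's own history, a round costs at most $\cO(\lambda\log n)+\Delta$ in expectation, by Theorem~\ref{thm:sampler}. The upper bound follows.

\emph{Lower bound.} Theorem~\ref{thm:lower} with frequency $3$ gives $\Omega(\lambda\log n)$, even for known distributions. For the other term we adapt the example in Appendix~B of \cite{CSU24}. Take $m=\Delta-2$ disjoint edges, padded with isolated vertices, and allow every exact single-vertex intervention. Add $m$ further actions and list all of them for every edge. All actions have unit cost. One of the added actions, chosen uniformly at random, hits one endpoint of every edge, and the others hit nothing. So $\onu(G^*)=1$.

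Until the useful action is performed, the run does not depend on which action it is. Without it, $m$ actions are needed. Any algorithm therefore finishes within $\lfloor m/2\rfloor$ actions with probability at most $1/2$, and its expected cost is $\Omega(\Delta)$.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}

Off-target search can be measured against the verification cost of the true graph whenever induced stars are cheap to cut. For polynomially many $\cO(1)$-reliable actions, off-target effects raise the optimal ratio from $\Theta(\log n)$ to $\Theta(\log^2n/\log\log n)$. With lists in place of probabilities, the dependence on the frequency becomes linear.

\textbf{Open directions.}
A gap of $\cO(\log\log n)$ remains between Theorems~\ref{thm:upper} and~\ref{thm:lower} for some parameters, such as constant $\lambda$ and polylogarithmic $\Delta$. Our lower bounds concern the worst instance with given parameters, and we do not know whether the best ratio for an individual instance can be approached efficiently. We have not optimized constants or run experiments. Finally, we have kept the other assumptions of \cite{CSU24}: the essential graph is given, intervened sets are observed, and cut edges are oriented without error.

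\appendix

\section{Deferred proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
(a) Two consecutive edges of an induced path cannot both point to their common vertex, since that vertex would have nonadjacent parents. So the path is directed away from one of its vertices. In particular, no induced path joins two distinct sources. As $D$ is connected, it has only one source.

(b) Every parent of $v$ other than $p(v)$ is adjacent to $p(v)$ and precedes it. This gives $\Pa(v)\subseteq F(p(v))$, and the description of the ancestors follows by induction. If $a\to v$ is covered, all other parents of $v$ are parents of $a$, so $a=p(v)$. The edge $p(v)\to v$ is covered exactly when $\Pa(v)=F(p(v))$, that is, when $d(v)=d(p(v))+1$.

(c) Let $c$ be the source of $X$. Any other $v\in X$ has a parent in $X$, and that parent comes after all of $\Pa(X)$. So $p(v)\in X$. By (b), every ancestor of a vertex of $X$ is therefore in $X$ or is a proper ancestor of $c$. A vertex with an ancestor in $X$ is a descendant of $c$, which rules out the second possibility.

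(d) A clique with last vertex $v$ is contained in the clique $F(v)$, so each maximal clique has this form. If $v\to z$ is covered, then $F(v)\subsetneq F(z)$. Conversely, suppose that $F(v)$ is not maximal. Let $z\notin F(v)$ be adjacent to all of $F(v)$, and earliest in a topological order subject to this. Since $z$ is not a parent of $v$, it is a child of $v$, and hence $F(v)\subseteq\Pa(z)$. If $p(z)\ne v$, then $p(z)$ comes after $v$ and is adjacent to all of $F(v)$, contrary to the choice of $z$. So $p(z)=v$, and (b) gives $\Pa(z)=F(v)$. Thus $v\to z$ is covered.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
We may assume that $e=(a\to b)$ is still unoriented. Let $H$ be its old chain component and $X\subseteq H$ its new one. Then $X$ is a cell of $D=G^*[H]$. Let $j=|\Pa(X)|$ in $D$. In-degrees in $D[X]$ are those in $D$ minus $j$. By Lemma~\ref{lem:tree}(c), the two graphs have the same function $p$ on the non-source vertices of $X$. An edge inside $X$ is covered in one graph exactly when it is covered in the other. Below, $d$, $p$ and $F$ refer to $D$.

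We map the new slots with edge $e$ injectively to the old slots with edge $e$. Every such new slot $(K',s')$ has $K'\subseteq X$ and $s'=d(b)-j$, so it is determined by the last vertex $v'$ of $K'$. Starting from $v'$, follow covered edges of $D$ forwards until reaching a vertex $v$ that no covered edge leaves. In-degrees increase along this path, so $d(v)\ge d(v')\ge s'+j$. By Lemma~\ref{lem:tree}(d), $(F(v),s'+j)$ is an old slot.

The walk of this old slot first retraces the path to $v'$, through vertices of in-degree at least $s'+j$. It then agrees with the walk of $(K',s')$. So its edge is $e$.

Suppose that two distinct last vertices $v'$ and $v''$ lead to the same $v$. Both lie on the chain of ancestors of $v$, say with $v'$ an ancestor of $v''$. Let $v'\to z$ be the first covered edge on the path from $v'$ to $v$. Then $z$ is an ancestor of $v''$, so $z\in X$ by Lemma~\ref{lem:tree}(c). A covered edge of $D[X]$ therefore leaves $v'$. By Lemma~\ref{lem:tree}(d), this contradicts the maximality of $K'$.
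\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Suppose that a vertex $z$ precedes $q_i$ and is not its parent. Every induced path from $z$ to $q_i$ enters $q_i$ through a parent. Otherwise, by Lemma~\ref{lem:tree}(a), the path would be directed from $q_i$ to $z$. So $\Pa(q_i)$ separates $z$ from $q_i$, and $d(q_i)\ge s$. This shows that $d(q_i)\ge\min\{i-1,s\}$ for all $i$, which gives the claims about in-degrees.

Along the chain $v,p(v),\dots$, the in-degree falls by at most one per step and ends at zero. If $d(v)\ge s$, the chain therefore visits the only vertex of in-degree $s-1$, which is $q_s$.

The source of a cell $X$ containing $q_s$ is an ancestor of $q_s$, so it is $q_{j+1}$ for some $j<s$. Then $\Pa(X)=\{q_1,\dots,q_j\}$, and $q_{j+1},\dots,q_s\in X$ by Lemma~\ref{lem:tree}(c). These $s-j$ vertices form a clique, and each later vertex of $X$ has at least $s-j$ parents in $X$. After deleting fewer than $s-j$ vertices, each remaining vertex outside this clique still has a parent. Following parents connects it to what is left of the clique. So $X$ is $(s-j)$-robust.
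\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
As $U$ is connected and $N\ge2$, we have $|K|\ge2$. Any set separating two vertices has at least $s$ elements. This proves the last claim. We will also use the following count. If $g>|Z|/2$ vertices of $Z$ are central and $|Z|\ge2$, then $g\ge2$, and a random pair is central with probability $g(g-1)/(|Z|(|Z|-1))\ge1/8$.

\emph{Case $|K|\ge N/8$.} The $i$th vertex of $K$ has at least $i$ ancestors and at least $|K|-i+1$ descendants. For more than half of the indices $i$, both numbers are at least $|K|/4\ge N/32\ge s/32$. So the output is central with probability at least $1/8$.

\emph{Case $|K|<N/8$.} The ancestors of a vertex $v$ within $K$ form an initial segment of $K$. Let $t(v)$ be the length of this segment. Let $V_0$ consist of $\lceil3N/4\rceil$ vertices with the smallest values of $t$, and let $t_0$ be the largest value of $t$ on $V_0$. At least $N-|V_0|+1\ge N/4$ vertices have $t(v)\ge t_0$. So each of the first $t_0$ vertices of $K$ has at least $N/4$ descendants.

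The set $V_0\setminus K$ has at least $5N/8$ vertices, and each component of $U-K$ has at most $N/2$. So, with probability at least $\frac58\cdot\frac18$, the vertices $z$ and $z'$ both lie in $V_0\setminus K$ and belong to different components. Suppose that this happens, and let $u\in Z$.

By minimality of $Z$, there is a path from $z$ to $z'$ that avoids $Z\setminus\{u\}$. A shortest such path is induced and passes through $u$. By Lemma~\ref{lem:tree}(a), $u$ is an ancestor of $z$ or of $z'$. Hence $u$ is among the first $t_0$ vertices of $K$, and has at least $N/4$ descendants.

Finally, $Z$ is a clique with at least $s$ vertices, so more than half of its vertices have at least $s/4$ ancestors. These vertices are central. The output is therefore central with probability at least $\frac5{64}\cdot\frac18>\frac1{128}$.
\end{proof}

\end{document}
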